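# On the limits of as-independent cross-fitting: exact mixing and percolation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balkus, Laith and Hejazi (2026) study cross-fitting with folds drawn as if units were independent. They state that, under a root-$n$ central limit theorem, the empirical process term centred given the training fold is $o_P(n^{-1/2})$ for every learner with mean squared error $o(n^{-1/2})$. They expect this to extend to mixing data. For a fixed number $k$ of folds, we determine the worst case of this term over all learners with mean squared error at most $\delta^2$. Over sequences whose $\beta$-mixing coefficients are bounded by a nonincreasing $b$, its order is $\delta\sqrt{R_n/n}$, where
$$R_n=1+\sup_{\ell\ge2}k^\ell\log\{1+nb(\ell)k^{-\ell}\}.$$
Their conclusion therefore holds throughout this class if and only if $b(\ell)=O(k^{-\ell})$. No strictly positive $\rho$-mixing rate suffices. Over laws with a given dependency graph and arbitrary marginals, the worst-case variance is given exactly by a Lovász number. For an Erdős–Rényi dependency graph of mean degree $\lambda$, the conclusion holds throughout the class if and only if $\lambda(1-1/k)<1$. Our lower bounds use purpose-built laws and learners. The time series examples meet all the assumptions of the original theorem, which is thus false as stated.

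## 1 Introduction

Cross-fitting trains nuisance models on one part of a sample and evaluates an estimating function on the rest. With independent units, it controls the empirical process term for any consistent learner, however complex (Schick, 1986; Chernozhukov et al., 2018).

With dependent units, one approach separates the folds by discarding data (Chiang et al., 2022; Semenova et al., 2023; Emmenegger et al., 2025). Another drops cross-fitting and restricts the learner (Cao and Leung, 2025; Chen and Chiang, 2026). Less is known about folds that are not separated. Gradina (2026) compares their variances for linear smoothers. Li (2026) bounds the bias at a test point by the mixing coefficient at its distance from the training set, but with random folds this distance does not grow.

Balkus, Laith and Hejazi (2026), hereafter BLH, propose to keep ordinary random folds and to centre the empirical process term at its conditional mean given the training data. This makes the term unbiased under any dependence. Their main theorem asserts that it is also negligible, and their concluding section anticipates an easy extension to mixing processes.

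How large can the centred term be? The difficulty is that conditioning creates dependence. Two distant evaluation units can become dependent through a chain of training units between them. A mixing assumption acts only where such a chain is interrupted, that is, across a run of evaluation units. Random folds produce a run of length $\ell$ about once in every $k^\ell$ units, so the coefficient at lag $\ell$ has to control dependence at distance $k^\ell$. On a network, the chains need not be interrupted at all.

It is known that conditioning can destroy mixing (Bradley, 1986; Rebeschini and van Handel, 2015). The path criterion for conditional independence in a dependency graph is also known (Richardson, 2003). Our constructions use additive secret sharing, repeated independently for each authorised set (Benaloh and Leichter, 1988), and the inner-product extractor (Chor and Goldreich, 1988). Algebraic constraints are a familiar source of pairwise independent counterexamples (Janson, 1988). To our knowledge, the matching bounds and thresholds below are new.

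**Contribution.** Section 2 finds the worst-case order of the centred term for every $\beta$-mixing rate, and its exact worst-case variance for every dependency graph. The number of folds is fixed, and the worst case is over all laws in the class and all learners of a given accuracy. Section 3 derives necessary and sufficient conditions for the conclusion of BLH in particular settings. Their accuracy assumption can be weakened substantially in some of these and is insufficient in others. Section 4 discusses the scope of the results.

## 2 Cross-fitting theory

### 2.1 Setup

Let $X_1,\dots,X_n$ take values in a standard Borel space, and write $[n]=\{1,\dots,n\}$. Fix an integer $k\ge2$ and put $q=1/k$. Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $k$.

**Definition 1 (As-independent splitting).** The evaluation set $S$ is a uniformly random subset of $[n]$ of a fixed size $N$ with $|N-qn|\le1$. It is independent of the data. The training set is $T=[n]\setminus S$.

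A *learner* is a measurable rule that maps the indexed training data $(T,X_T)$ to a function $h=\hat f-f$ of one observation. It is *$\delta$-accurate* if
$$\mathbb E\Big[\frac1N\sum_{i\in S}h(X_i)^2\Big]\le\delta^2 .$$
With $\mathcal T=\sigma(T,X_T)$, the empirical process term of BLH is
$$Z_n=\frac1N\sum_{i\in S}\big\{h(X_i)-\mathbb E[h(X_i)\mid\mathcal T]\big\}.$$
The trivial bound $\mathbb E|Z_n|\le\delta$ holds under any dependence.

At the root-$n$ rate, BLH make the following assumptions.

* **A1.** For each fixed $g$, the sample mean of $g(X_i)$ satisfies a central limit theorem, with variance $O(\mathsf Pg^2/n)$, where $\mathsf P$ is the marginal law.
* **A2.** The learner is $\delta_n$-accurate with $\delta_n^2=o(n^{-1/2})$.
* **A3.** The joint law of the two folds and the product of their laws are mutually absolutely continuous.

Their Theorem 1 concludes that $Z_n=o_P(n^{-1/2})$.

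**Definition 2.** As-independent splitting is *safe* for a class of laws if $Z_n=o_P(n^{-1/2})$ for every sequence of laws in the class and every sequence of learners satisfying A2.

Both lower bounds use the same device. To *share* a message in a compact abelian group among some units, give each unit one group element, chosen uniformly subject to the elements summing to the message. Different sharings are drawn independently given the messages. A sharing is *complete* in a set $A$ if all its holders lie in $A$. Any proper subfamily of the shares is i.i.d. uniform, whatever the message. This gives:

$(\ast)$ The shares held in $A$ from sharings that are incomplete in $A$ are i.i.d. uniform. They are independent of the complete sharings and of all variables used to generate the messages.

### 2.2 Main Theorem for Mixing Sequences

Write $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The coefficient $\beta(\ell)$ is the supremum over $t$ of this distance between the law of $(X_{\le t},X_{\ge t+\ell})$ and the product of its two marginals. For a nonincreasing $b:\{1,2,\dots\}\to[0,1]$, define
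$$R_n(b)=1+\sup_{\ell\ge2}k^\ell\log\{1+nb(\ell)k^{-\ell}\}.\tag{1}$$

We first prove two lemmas about the split. Let $\mathbb P^\circ$ denote the law under which indices enter $S$ independently with probability $q$.

**Lemma 1 (Fixed fold sizes).** Let $A$ be an event determined by the folds of at most $n/2$ specified indices. For large $n$, $\mathbb P(A)\le C\,\mathbb P^\circ(A)$. If $\mathbb P^\circ(A)\ge1/8$, then $\mathbb P(A)\ge c$.

*Proof.* We may assume there are $m=\lfloor n/2\rfloor$ indices. At a pattern with $j$ evaluation units, the likelihood ratio of $\mathbb P$ to $\mathbb P^\circ$ is
$$\Pr\{\mathrm{Bin}(n-m,q)=N-j\}\big/\Pr\{\mathrm{Bin}(n,q)=N\}.$$
By Stirling's formula, this is at most $C$ for all $j$, and at least $c$ when $|j-qm|\le4\sqrt n$. By Chebyshev's inequality, the latter condition fails with $\mathbb P^\circ$-probability at most $1/16$. ∎

An *$\ell$-run* is a set of $\ell$ consecutive integers. Given $\ell\ge2$ and $R\ge4$, call $F\subset[R]$ *admissible* if it contains no $\ell$-run, omits $1$ and $R$, and has $|F|\ge qR/16$.

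**Lemma 2 (Runs).** Let $\ell\ge2$, $4\le R\le n$ and $F=S\cap[R]$.

(a) If $R\ge2\ell$, then $\mathbb P^\circ(F\text{ has no }\ell\text{-run})\le\exp(-Rq^\ell/4)$.

(b) $\mathbb P^\circ(F\text{ is admissible})\ge(q/64)\exp(-2Rq^\ell)$.

*Proof.* (a) Let $p_r$ be the probability of no $\ell$-run in $S\cap[r]$. For $r>\ell$, the first run is completed at $r$ with probability
$$p_{r-1}-p_r=(1-q)q^\ell p_{r-\ell-1}\ge q^\ell p_{r-1}/2 .$$
Hence $p_R\le(1-q^\ell/2)^{R-\ell}$.

(b) Let $\mathcal N$ be the event that $F$ has no $\ell$-run and omits $1$ and $R$. Decreasing events are positively correlated under a product law (Harris, 1960). Thus
$$\mathbb P^\circ(\mathcal N)\ge(1-q)^2(1-q^\ell)^R\ge\tfrac14\exp(-2Rq^\ell),$$
and $\mathbb P^\circ(u-1,u+1\notin F\mid\mathcal N)\ge1/4$ for $1<u<R$. When both neighbours of $u$ are outside $F$, the event $\mathcal N$ does not depend on the fold of $u$. So $\mathbb P^\circ(u\in F\mid\mathcal N)\ge q/4$, and $\mathbb E^\circ[|F|\mid\mathcal N]\ge qR/8$. Since $|F|\le R$, it follows that $\mathbb P^\circ(|F|\ge qR/16\mid\mathcal N)\ge q/16$. ∎

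The next two lemmas show that mixing still acts across a run when we condition on training data from both sides of it.

**Lemma 3 (Conditional covariance).** Let $U=(U_1,U_2)$ and $V=(V_1,V_2)$ have a joint law within total variation $\eta$ of the product of their laws. Put $\mathcal G=\sigma(U_2,V_2)$. If $\psi=\psi(U,V_2)$ is bounded by $1$ and $H=H(U_2,V)$ is square integrable, then for every $\tau>0$,
$$\big|\mathbb E[\psi\{H-\mathbb E(H\mid\mathcal G)\}]\big|\le8\tau\eta+2\,\mathbb EH^2/\tau .$$

*Proof.* Let $H'=H1\{|H|\le\tau\}$. The part $H-H'$ contributes at most $2\mathbb E|H-H'|\le2\mathbb EH^2/\tau$.

Put $\tilde\psi=\psi-\mathbb E(\psi\mid\mathcal G)$ and $\bar H(u_2,v_2)=\mathbb E[H'(u_2,V)\mid V_2=v_2]$, using versions bounded everywhere by $2$ and $\tau$. Since $\tilde\psi$ is orthogonal to $\mathcal G$-measurable variables, the contribution of $H'$ equals $\mathbb E[\tilde\psi(H'-\bar H)]$. This integrand is bounded by $4\tau$. Under the product law it has mean zero, as one sees by conditioning on $(U,V_2)$. Its true mean is therefore at most $8\tau\eta$ in absolute value. ∎

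**Lemma 4 (A bound for any split).** Fix a nonrandom split. Let $I_1<\dots<I_r$ be disjoint intervals covering $S$, each containing between $1$ and $R$ evaluation units. Let $m_j$ be the length of the longest run in $S\cap I_j$, and put $B=\sum_{1<j<r}\beta(m_j+1)$. Every $\delta$-accurate learner satisfies
$$\mathbb E|Z_n|\le9\delta\sqrt{(1+B)R/N}.$$

*Proof.* Define
$$H_j=\sum_{i\in S\cap I_j}h(X_i),\qquad D_j=H_j-\mathbb E(H_j\mid\mathcal T),\qquad \Sigma_j=\Sigma_{j-2}+D_j,$$
with $\Sigma_{-1}=\Sigma_0=0$. By Cauchy–Schwarz, $\sum_j\mathbb EH_j^2\le\nu:=RN\delta^2$.

The function $\phi(x)=\sqrt{\tau^2+x^2}$ has $|\phi'|\le1$ and $\phi''\le1/\tau$. Hence
$$\mathbb E\phi(\Sigma_j)\le\mathbb E\phi(\Sigma_{j-2})+\mathbb E[\phi'(\Sigma_{j-2})D_j]+\mathbb EH_j^2/(2\tau).$$
The middle term vanishes for $j\le2$. For $j\ge3$, let $U$ and $V$ be all observations before and after a longest run in $S\cap I_{j-1}$, and let $U_2,V_2$ be their training parts. The run contains no training unit, so $\mathcal T=\sigma(U_2,V_2)$. Moreover, $\Sigma_{j-2}$ is a function of $(U,V_2)$ and $H_j$ is a function of $(U_2,V)$. Lemma 3 bounds the middle term by $8\tau\beta(m_{j-1}+1)+2\mathbb EH_j^2/\tau$.

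Summing over $j$ gives
$$N\,\mathbb E|Z_n|\le\mathbb E\phi(\Sigma_r)+\mathbb E\phi(\Sigma_{r-1})\le(2+8B)\tau+\frac{5\nu}{2\tau}.$$
Take $\tau=\frac12\sqrt{\nu/(1+B)}$. ∎

For the lower bound, the law of the data must be chosen before the split. We therefore hide a separate random bit for every admissible pattern of folds.

**Construction.** Fix $\ell\ge2$, $4\le R\le n$ and $0<\epsilon\le1/4$. Let $\mathbb K$ be a finite field of characteristic two with at least $2n^6$ elements. For each $s\in\mathbb Z$, independently, build a *block* on the units $s+1,\dots,s+R$ as follows.

1. Draw a switch $J_s\sim\mathrm{Ber}(\epsilon)$. For each admissible $F$, draw an independent fair bit $\omega_{s,F}\in\{0,1\}\subset\mathbb K$.
2. For each admissible $F$ and each $u\in F$, let the message $M_{s,F,u}$ equal $\omega_{s,F}$ if $J_s=1$. If $J_s=0$, let the messages be i.i.d. uniform on $\mathbb K$.
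3. Share $M_{s,F,u}$ among the units $s+v$ with $v\in([R]\setminus F)\cup\{u\}$. Call the share of unit $s+v$ by the name $V_{s,F,u,v}$.

The observation $X_t=(V_{t-v,F,u,v})_{F,u,v}$ lists all shares held by unit $t$.

**Lemma 5 (Dependence of the construction).** The sequence $(X_t)$ is strictly stationary and pairwise independent, with a uniform marginal law. Fewer than $R$ consecutive observations are i.i.d., and every finite-dimensional law has full support. Moreover, $\beta(m)\le R\epsilon$ for all $m$, and $\beta(m)=0$ for $m>\ell$.

*Proof.* Stationarity holds because the blocks are i.i.d. Each sharing has at least three holders, including both ends of its block. No sharing is therefore complete in a pair of units, or in fewer than $R$ consecutive units, and $(\ast)$ applies. With positive probability, all blocks meeting a given finite set are switched off. Their shares are then i.i.d. uniform, which gives full support.

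Only blocks meeting both $\{t\le0\}$ and $\{t\ge m\}$ can make these two sides dependent. There are fewer than $R$ such blocks. Switching them off makes the sides independent and changes the joint law by at most $R\epsilon$. It changes neither marginal law, since none of their sharings is complete on one side. Thus $\beta(m)\le R\epsilon$.

If $m>\ell$, the gap $\{1,\dots,m-1\}$ contains an $\ell$-run and lies inside each of these blocks. An admissible set has no $\ell$-run, so the gap contains a holder of every sharing in these blocks. By $(\ast)$, the sides are independent. ∎

Given the split, put $F_s=(S-s)\cap[R]$. Call $s\in\{0,\dots,n-R\}$ *good* if $F_s$ is admissible.

**Lemma 6 (The learner).** For large $n$ and any $\delta>0$, the construction admits a $\delta$-accurate learner with $\|h\|_\infty\le\delta\sqrt{n/R}$ such that
$$\mathbb P\big(|Z_n|\ge c\delta\sqrt{R/n}\;\big|\;S\big)\ge1/20$$
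for every split with at least $1/\epsilon$ good positions.

*Proof.* Condition on the split. Let $\mathcal I$ consist of the first $\lfloor1/\epsilon\rfloor$ good positions, or all of them if there are fewer. For $s\in\mathcal I$ and $u\in F_s$, the key
$$\kappa_{s,u}=\sum_{v\in[R]\setminus F_s}V_{s,F_s,u,v}$$
can be computed from the training data. Define $\chi:\mathbb K\to\mathbb R$ by $\chi(0)=1$, $\chi(1)=-1$ and $\chi=0$ elsewhere. With $a=\delta\sqrt{N/(2R)}$ and $\operatorname{sgn}0=0$, set
$$h(x)=a\operatorname{sgn}\sum_{s\in\mathcal I}\sum_{u\in F_s}\chi(x_{F_s,u,u}+\kappa_{s,u}).\tag{2}$$

Evaluate (2) at $X_i$ with $i\in S$. If $i=s+u$, the argument of $\chi$ is $M_{s,F_s,u}$, which is uniform on $\mathbb K$ when $J_s=0$. If $i\ne s+u$, the argument is uniform because its two terms come from different blocks. There are at most $n^3$ triples $(i,s,u)$. So, outside an event of probability at most $2n^3/|\mathbb K|\le n^{-3}$,
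$$h(X_i)=\tilde h_i:=a\operatorname{sgn}\sum_{s\in\mathcal I:\ i\in s+F_s}J_s\,\chi(\omega_{s,F_s})\qquad\text{for all }i\in S.\tag{3}$$
The mean squared error is therefore at most $a^2(|\mathcal I|\epsilon R/N+n^{-3})\le\delta^2$.

Every sharing that involves $\omega_{s,F_s}$ has a holder in $S$. By $(\ast)$, the bits $(\omega_{s,F_s})_{s\in\mathcal I}$ are jointly independent of the training data and the switches. Flipping all these bits changes the sign of $\tilde h_i$, so $\mathbb E(\tilde h_i\mid\mathcal T)=0$. With $\tilde Z=N^{-1}\sum_{i\in S}\tilde h_i$, this gives
$$\mathbb E|Z_n-\tilde Z|\le4an^{-3}.\tag{4}$$

If $|\mathcal I|=\lfloor1/\epsilon\rfloor$, exactly one switch in $\mathcal I$ is on with probability
$$|\mathcal I|\epsilon(1-\epsilon)^{|\mathcal I|-1}\ge\tfrac34e^{-2}>\tfrac1{10}.$$
All evaluation units in that block then have the same value $\tilde h_i=\pm a$, and the others have $\tilde h_i=0$. Thus $|\tilde Z|\ge aqR/(16N)$. By (4) and Markov's inequality, $|Z_n-\tilde Z|$ exceeds half of this bound with probability $O(n^{-2})$. ∎

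We can now state the main theorem.

**Theorem 1 (Worst-case order under $\beta$-mixing).** Let $n$ be large, $\delta>0$, and $b:\{1,2,\dots\}\to[0,1]$ nonincreasing. Write $R_n=R_n(b)$, and use the split of Definition 1.

(a) If $\beta\le b$, every $\delta$-accurate learner satisfies
$$\mathbb E|Z_n|\le C\delta\sqrt{R_n/n}.$$

(b) There are a strictly stationary, pairwise independent, finite-valued sequence with $\beta\le b$, depending on $n$, and a $\delta$-accurate learner with $\|h\|_\infty\le C\delta\sqrt{n/R_n}$, such that
$$\mathbb P\big(|Z_n|\ge c\delta\sqrt{R_n/n}\big)\ge c.$$

*Proof.* (a) Put $R=\lceil4R_n\rceil$. If $R>n/2$, the trivial bound suffices. Otherwise cut $[n]$ into windows of length $R$, the last possibly shorter, and discard those with no evaluation unit. We bound the mean of $B$ in Lemma 4, which involves only full windows.

By (1), $nb(\ell)\le k^\ell(e^{R_n/k^\ell}-1)$ for $\ell\ge2$. When $k^\ell>R_n$, this is at most $2R_n$. Let $m$ be the length of the longest run in a full window. The event $m+1=\ell$ implies that there is no $\ell$-run, so Lemma 2(a) gives
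$$n\,\mathbb E^\circ[b(m+1)1\{m\ge1\}]\le\sum_{\ell\ge2:\ k^\ell\le R_n}k^\ell e^{R_n/k^\ell}e^{-R/(4k^\ell)}+2R_n\le4R_n .$$
There are at most $n/R$ full windows, so Lemma 1 yields $\mathbb EB\le C$. Apply Lemma 4 conditionally on the split, with the conditional mean squared error, and average using Cauchy–Schwarz.

(b) Choose $\ell\ge2$ such that
$$Q:=k^\ell\log(1+y)\ge(R_n-1)/2,\qquad\text{where }y=nb(\ell)k^{-\ell}.$$
Put $R=\lfloor qQ/512\rfloor$. Since $Q\le n$, we have $R\le n/4$. If $R<4$, then $R_n\le C$, and i.i.d. fair signs with $h(x)=\delta x$ prove the claim.

Otherwise $R\ge cR_n$. Use the construction with $\epsilon=b(\ell)/R$. Lemma 5 and the monotonicity of $b$ give $\beta\le b$. By Lemma 6, it remains to find $1/\epsilon$ good positions with probability at least $c$.

Let $\Lambda$ count the good $s$ in $\{0,\dots,\lfloor n/4\rfloor\}$. It depends on at most $n/2$ indices. Since $2Rq^\ell\le\frac12\log(1+y)$, Lemma 2(b) gives
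$$\epsilon\,\mathbb E^\circ\Lambda\ge\frac{512\,b(\ell)}{qQ}\cdot\frac n4\cdot\frac q{64\sqrt{1+y}}=\frac{2y}{\sqrt{1+y}\,\log(1+y)}\ge2 .$$
In particular, $\mathbb E^\circ\Lambda\ge2R$. Positions at distance at least $R$ are good independently, so
$$\operatorname{Var}^\circ\Lambda\le2R\,\mathbb E^\circ\Lambda\le(\mathbb E^\circ\Lambda)^2.$$
The Paley–Zygmund inequality gives $\mathbb P^\circ(\Lambda\ge\mathbb E^\circ\Lambda/2)\ge1/8$. By Lemma 1, $\mathbb P(\Lambda\ge1/\epsilon)\ge c$. ∎

Theorem 1 identifies the exact replacement for A2. We have $Z_n=o_P(n^{-1/2})$ for all sequences of laws with $\beta\le b$ and all $\delta_n$-accurate learners if and only if
$$\delta_n^2R_n(b)\to0.\tag{5}$$
Here $b$ may depend on $n$.

### 2.3 Main Theorem for Dependency Graphs

A graph $G$ on $[n]$ is a *dependency graph* if $X_A$ and $X_B$ are independent whenever $A$ and $B$ are disjoint and no edge joins them.

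Given the split, call distinct units $i,j\in S$ *linked* if $G$ has a path between them whose interior vertices, if any, all lie in $T$. Consider correlation matrices indexed by $S$ that vanish on unlinked pairs, and let $\vartheta_T$ be the largest eigenvalue that such a matrix can have. This is the Lovász number of the graph of unlinked pairs (Lovász, 1979).

**Theorem 2 (Exact worst-case variance).** Let $G$ be any graph on $[n]$.

(a) For every law with dependency graph $G$ and every learner with finite mean squared error,
$$\mathbb E[Z_n^2\mid S]\le\frac{\vartheta_T}N\,\mathbb E\Big[\frac1N\sum_{i\in S}h(X_i)^2\,\Big|\,S\Big].$$

(b) A single law with dependency graph $G$ and non-identical marginals attains this bound for all splits at once. For every $\delta>0$, it admits a learner with mean squared error $\delta^2$ on every split, for which
$$Z_n\mid\mathcal T\sim\mathcal N(0,\ \delta^2\vartheta_T/N).$$

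(c) As-independent splitting is safe for the class of laws with dependency graphs $G_n$ if and only if $\vartheta_T=O_P(\sqrt n)$.

*Proof.* For $i\in S$, let $W_i$ be the connected component of $i$ in the subgraph induced by $T\cup\{i\}$.

(a) If $i$ and $j$ are unlinked, no edge joins $W_i$ to $(T\cup\{j\})\setminus W_i$. The data on these two sets are independent, so $X_i$ and $X_j$ are independent given $\mathcal T$. The conditional covariance matrix of $(h(X_i))_{i\in S}$ therefore vanishes on unlinked pairs. Rescaling it to a correlation matrix, after omitting coordinates with zero variance, gives
$$\operatorname{Var}\Big(\sum_{i\in S}h(X_i)\,\Big|\,\mathcal T\Big)\le\vartheta_T\sum_{i\in S}\operatorname{Var}(h(X_i)\mid\mathcal T).$$
Take expectations given $S$.

(b) Independently for every possible split $T$, draw a centred Gaussian vector $(Y_i^T)_{i\in S}$ whose covariance is a correlation matrix attaining $\vartheta_T$. With $\Phi$ the standard normal distribution function, share each $\Phi(Y_i^T)\in\mathbb R/\mathbb Z$ among the units of the corresponding $W_i$. Let $X_v$ consist of the label $v$ and all shares held by $v$.

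It suffices to check the dependency graph for each $T$ separately. Let $A,B$ be disjoint with no edge between them. Each $W_i$ is connected, so a sharing that is complete in $A\cup B$ is complete in $A$ or in $B$. If $W_i\subset A$ and $W_j\subset B$, then $i$ and $j$ are unlinked. By Gaussianity, the messages complete in $A$ are jointly independent of those complete in $B$. By $(\ast)$, the shares held in $A$ are independent of those held in $B$.

For the realised split, $Y^T$ is independent of $X_T$ by $(\ast)$, while $X_T$ and $X_i$ together determine $Y_i^T$. Let $w$ be a unit leading eigenvector of the covariance of $Y^T$, and set $h(X_i)=\delta\sqrt N\,w_iY_i^T$. The mean squared error is $\delta^2$, and $Z_n=\delta N^{-1/2}w^\top Y^T$ has the stated law.

(c) By (a), for all $K,t>0$,
$$\mathbb P(\sqrt n|Z_n|>t)\le\mathbb P(\vartheta_T>K\sqrt n)+Kn^{3/2}\delta_n^2/(Nt^2).$$
This proves sufficiency. If $\vartheta_T/\sqrt n$ is not tight, there are $K_n\to\infty$ such that $\mathbb P(\vartheta_T\ge K_n\sqrt n)$ does not tend to zero. Apply (b) with $\delta_n^2=1/(K_n\sqrt n)$. ∎

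The same proof covers a random graph drawn independently of the split. The law and the learner may then depend on the graph, and $\mathcal T$ includes it.

## 3 Applications

We begin with a bound that relates Theorem 2 to percolation. A *training component* is a connected component of the subgraph induced by $T$. Let $\partial_T$ be the largest number of evaluation units adjacent to one training component, and let $\Delta$ be the maximum degree of $G$. Then
$$\partial_T\le\vartheta_T\le1+\Delta\max(1,\partial_T).\tag{6}$$
For the lower bound, units adjacent to one component are pairwise linked, so the correlation matrix may have a block of ones on them. For the upper bound, each unit is linked to at most $\Delta\max(1,\partial_T)$ others, which bounds the absolute row sums.

### 3.1 Clustered Data

**Corollary 1.** (a) For independent clusters, $\vartheta_T$ is the largest number of evaluation units in a cluster.

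(b) For a full $m\times m$ array in which cells are adjacent when they share a row or column, $\vartheta_T=N$ with probability tending to one.

*Proof.* (a) Units are linked exactly when they lie in the same cluster. The correlation matrix is block diagonal, and a block of ones is optimal.

(b) By Lemma 1, two given rows have no column in which both cells are training units with probability at most $C(3/4)^m$. By a union bound, with probability tending to one the training cells form one component that meets every row. Then $\partial_T=N$, and $\vartheta_T\le N$ always holds. ∎

For bounded one-way clusters, A2 can thus be weakened to $\delta_n\to0$. For a full two-way array, the dependency graph alone gives no improvement on the trivial bound.

### 3.2 Network Data

**Corollary 2 (Percolation threshold).** Let the dependency graph be Erdős–Rényi with edge probability $\lambda/n$, for fixed $\lambda>0$. As-independent splitting is safe if and only if
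$$\lambda(1-1/k)<1.$$
If $\lambda(1-1/k)>1$, the worst-case order of $Z_n$ is $\delta$.

*Proof.* The training subgraph is Erdős–Rényi with mean degree $\lambda_k+O(1/n)$, where $\lambda_k=\lambda(1-1/k)$. Let $D$ be the size of its largest component. We use three standard facts (Erdős and Rényi, 1960; Aldous, 1997):

* If $\lambda_k<1$, then $D=O_P(\log n)$.
* If $\lambda_k=1$, then $D/n^{2/3}$ converges in law to an almost surely positive variable.
* If $\lambda_k>1$, then $D/n$ converges in probability to a positive constant.

We have $\partial_T\le\Delta D$ and $\Delta=O_P(\log n)$. In the first case, (6) gives $\vartheta_T=O_P(\log^3n)$.

Given the training subgraph, the number of evaluation units adjacent to its largest component is $\mathrm{Bin}(N,1-(1-\lambda/n)^D)$. Its mean is at least $c_\lambda D$, for some $c_\lambda>0$ depending on $\lambda$ and $k$. In the other two cases, (6) therefore gives $\vartheta_T\ge c_\lambda D/2$ with probability tending to one. Apply Theorem 2. ∎

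The network simulated by BLH has $\lambda=3$, which is above the threshold for every $k\ge2$. Also joining units that share a neighbour only enlarges the class of laws. Their favourable simulation results therefore cannot be explained by the dependency graph alone.

### 3.3 Time Series Data

Formula (1) gives the following orders. The implied constants may depend on $\theta$ or $\gamma$.

| Class | $b(\ell)$ | Order of $R_n$ |
|---|---|---|
| $m$-dependent, $m\ge2$ | $1\{\ell\le m\}$ | $k^m\log(1+nk^{-m})$ |
| Geometric mixing, $0<\theta<1$ | $\theta^\ell$ | $n^\alpha$, with $\alpha=\log k/\log(k/\theta)$ |
| Polynomial mixing, $\gamma>0$ | $\ell^{-\gamma}$ | $n/(\log n)^\gamma$ |

The first row holds because $x\log(1+n/x)$ increases in $x$. For the second, the inequality $\log(1+y)\le y^\alpha/\alpha$ gives the upper bound, and $\ell=\lfloor\log_{k/\theta}n\rfloor$ gives the lower bound. For the third, terms with $k^\ell\le\sqrt n$ are at most $\sqrt n\log(1+n)$, and the others are at most $nb(\ell)$. The choice $\ell=\lceil\log_kn\rceil$ gives the lower bound.

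By (5), for fixed $m\ge2$ the assumption A2 can be weakened to $\delta_n^2=o(1/\log n)$, and no further uniformly over the class. For growing $m$, splitting is safe exactly when $k^m=O(\sqrt n/\log n)$. Polynomial mixing improves the trivial bound by only a power of $\log n$.

**Corollary 3 (Mixing threshold).** Fix a nonincreasing $b$ with values in $[0,1]$. As-independent splitting is safe for the class $\{\beta\le b\}$ if and only if
$$b(\ell)=O(k^{-\ell}).$$
If this condition fails, there is a single strictly stationary, pairwise independent sequence with $\beta\le b$ that satisfies A1 and A3. It admits learners satisfying A2 and $\|h\|_\infty\to0$ for which $\sqrt nZ_n$ is not bounded in probability.

*Proof.* Since $\log(1+y)\le\sqrt y$, we have $R_n\le1+\{n\sup_\ell k^\ell b(\ell)\}^{1/2}$. Sufficiency follows from (5).

Now suppose $\sup_\ell k^\ell b(\ell)=\infty$, and put $b_j=2^{-j}b$ for $j\ge1$. At $n=\lceil k^\ell/b_j(\ell)\rceil$ we have $R_n(b_j)\ge k^\ell\log2$, so $R_n(b_j)^2/n\ge ck^\ell b_j(\ell)$. We can therefore choose large $n_1<n_2<\cdots$ such that the ratios
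$$t_j=R_{n_j}(b_j)/\sqrt{n_j}$$
are at least one and tend to infinity.

Let $X^{(j)}$ be independent sequences built in the proof of Theorem 1(b) for $(n_j,b_j)$, and put $X_t=(X_t^{(j)})_{j\ge1}$. This sequence is stationary and pairwise independent. Total variation is subadditive over independent components, so $\beta\le\sum_jb_j=b$.

At sample size $n_j$, apply the learner for $X^{(j)}$ with $\delta^2=(n_jt_j)^{-1/2}$. At other sample sizes, take $h=0$. Then A2 holds, and $\|h\|_\infty\le Ct_j^{-3/4}$ at $n_j$. The other components are independent of $X^{(j)}$ and do not affect the centring. Hence
$$\mathbb P\big(\sqrt{n_j}\,|Z_{n_j}|\ge ct_j^{1/4}\big)\ge c .$$

To check A1, take $g\in L^2(\mathsf P)$, and let $g_j$ be its conditional expectation given the first $j$ components. Then $g_j\to g$ in $L^2$. The sequence $g_j(X_t)$ is stationary, square integrable and finitely dependent, so it satisfies the central limit theorem (Diananda, 1955). By pairwise independence, the limiting variance is $\operatorname{Var}g_j$, and the normalised sum of $g-g_j$ has variance at most $\mathsf P(g-g_j)^2$ for every $n$. Letting $j\to\infty$ gives
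$$\sqrt n(\mathsf P_n-\mathsf P)g\rightsquigarrow\mathcal N(0,\operatorname{Var}g),$$
where $\mathsf P_n$ is the empirical measure. The variance of $\mathsf P_ng$ is exactly $\operatorname{Var}g/n$.

To check A3, fix $n$. The block lengths tend to infinity with $j$. By Lemma 5, all but finitely many components are i.i.d. on $[n]$, and the rest have full support on finite sets. The joint law of the folds and the product of their laws are thus both equivalent to $\mathsf P^{\otimes n}$. ∎

The exponential requirement comes from scattering the folds. If $S$ is an interval, cut it into windows of length $R=\lceil\sqrt n\rceil$. Whenever $\beta(\ell)=O(1/\ell)$, Lemma 4 has $B=O(1)$ and gives $\mathbb E|Z_n|=O(\delta n^{-1/4})$. Contiguous folds therefore make $Z_n$ negligible under A2 at this much slower mixing rate, without discarding any data.

The failure also occurs for the one-step estimator, and averaging over folds does not remove it.

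**Corollary 4.** Suppose $b$ in Corollary 3 is not $O(k^{-\ell})$. There is a stationary, pairwise independent sequence of covariates, treatments and bounded outcomes $(L_t,A_t,Y_t)$ with $\beta\le b$ and known propensity score $1/2$. It admits a uniformly consistent outcome learner satisfying A2 for which the as-independent $k$-fold one-step estimator of the mean under treatment is not $\sqrt n$-consistent.

*Proof.* Take $X$ from Corollary 3. Let $A_t$ be fair bits and $Y_t$ fair signs, all independent of each other and of $X$. Obtain $L_t$ by adding $A_t$ to every coordinate of $X_t$. Since $X_t$ is uniform, $L_t$ is independent of $A_t$. The outcome regression and the target are zero. The map $(X_t,A_t,Y_t)\mapsto(L_t,A_t,Y_t)$ is a bijection, so the dependence properties are preserved and the learner can recover $X_T$.

Use $\hat\mu=h$ as the outcome regression. Because $\chi(z+1)=-\chi(z)$, formula (2) gives $h(L_i)=(1-2A_i)h(X_i)$. The estimated score is therefore
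$$\hat\mu(L_i)+2A_i\{Y_i-\hat\mu(L_i)\}=2A_iY_i+h(X_i).$$
The average of the first term is $O_P(n^{-1/2})$.

At $n=n_j$, equation (3) holds in all folds with probability at least $1-kn^{-3}$. At any block position, different folds have disjoint patterns, so they use different bits $\omega_{s,F}$. Flipping the bits of the first fold reverses its sum of $\tilde h_i$ and leaves the other sums unchanged. Given the absolute value of the first sum, the total is thus at least as large in absolute value with probability at least $1/2$. By the proofs of Lemma 6 and Theorem 1(b), the first sum has absolute value at least $c\sqrt{n_j}\,t_j^{1/4}$ with probability at least $c$. ∎

Finally, let $\rho(m)$ be the maximal correlation between square-integrable functions of $X_{\le0}$ and of $X_{\ge m}$. It dominates the strong mixing coefficient, so the next result covers strong mixing too.

**Corollary 5 (No $\rho$-mixing rate suffices).** Let $r_1,r_2,\dots$ be any strictly positive numbers. There is a stationary, pairwise independent sequence satisfying A1, A3 and $\rho(m)\le r_m$ for all $m$, with the following property. For every large $n$ and every $\delta>0$, some $\delta$-accurate learner has $\mathbb P(|Z_n|\ge c\delta)\ge c$.

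*Proof.* Fix $n$ and take the construction in Theorem 1(b) with $b\equiv1$, so that $R_n=n+1$ and $cn\le R\le n$. Modify each sharing as follows. Give independent uniform vectors $\xi,\zeta\in\mathbb K^d$ to the first and last units of its block, and let the shares sum to the message plus $\langle\xi,\zeta\rangle$. At a good position both ends are training units, so the learner can add this inner product to its key. Lemmas 5 and 6 hold with the same proofs.

Cut one block into a nonempty left part and a nonempty right part. Each part is uniformly distributed. Let $w$ be the number of sharings in a block. Relative to the uniform law, the joint density of the parts is $p(M)$. Here $M\in\mathbb K^w$ is the vector of decoded messages, and $p$ is its density relative to the uniform law. Expand $p$ in additive characters. The constant coefficient is one, and the others have modulus at most one.

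For a nontrivial additive character $e$ of $\mathbb K$, the matrix $e(\langle\xi,\zeta\rangle)$ has orthogonal rows. Under the uniform law, therefore,
$$\big|\mathbb E[g_1(\xi)g_2(\zeta)e(\langle\xi,\zeta\rangle)]\big|\le|\mathbb K|^{-d/2}\|g_1\|_2\|g_2\|_2 .$$
Each nontrivial character of $M$ contains such a factor for some sharing, and its other factors do not involve that pair $(\xi,\zeta)$. Condition on all remaining variables, apply this bound and then Cauchy–Schwarz, and sum over characters. The maximal correlation between the two parts is at most $|\mathbb K|^{w-d/2}$.

For countably many independent pairs of random elements, the maximal correlation between all the first elements and all the second elements is the supremum of the individual maximal correlations. This is the Csáki–Fischer theorem (see Bradley, 2005). Our sequence thus has $\rho(1)\le|\mathbb K|^{w-d/2}$, and $\rho(m)=0$ for $m\ge n$. Choose $d$ so that $\rho(1)\le\min_{m\le n}r_m$.

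Now stack independent sequences of this kind, one for each large $n$. The same theorem gives $\rho(m)\le r_m$ for all $m$. Assumptions A1 and A3 follow as in Corollary 3. ∎

## 4 Concluding Remarks

A central limit theorem for fixed functions describes the data before conditioning, while $Z_n$ depends on their law after conditioning on the training fold. Corollary 3 shows that A1–A3 do not control the latter. The proof in BLH compares the two through a mutual information bound. It applies an inequality for two expectations of one function to expectations of different functions. It also bounds mutual information by differential entropy, which is not valid for continuous data. Theorems 1 and 2 give replacements that cannot be improved within their classes, apart from the constants in Theorem 1.

Two restrictions should be kept in mind. First, our upper bounds concern only $Z_n$. The conditional mean removed from it becomes the nuisance bias in the decomposition of BLH, and valid inference requires a separate bound on that term.

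Second, the lower bounds are worst cases. The observations carry a great deal of information, and the learners use the indices of the training units to decode it. They rule out guarantees based only on accuracy and on the dependence class, but they do not show that a particular practical learner fails. Finding the corresponding thresholds for smooth, low-dimensional models remains open.

## References

Aldous, D. (1997). Brownian excursions, critical random graphs and the multiplicative coalescent. *Ann. Probab.* 25.

Balkus, S. V., Laith, H. and Hejazi, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.

Benaloh, J. and Leichter, J. (1988). Generalized secret sharing and monotone functions. *CRYPTO '88*.

Bradley, R. C. (1986). A bilaterally deterministic ρ-mixing stationary random sequence. *Trans. Amer. Math. Soc.* 294.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2.

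Cao, J. and Leung, M. P. (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.

Chen, K. and Chiang, H. D. (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Chiang, H. D., Kato, K., Ma, Y. and Sasaki, Y. (2022). Multiway cluster robust double/debiased machine learning. *J. Bus. Econom. Statist.* 40.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17.

Diananda, P. H. (1955). The central limit theorem for m-dependent variables. *Proc. Cambridge Philos. Soc.* 51.

Emmenegger, C., Spohn, M.-L., Elmer, T. and Bühlmann, P. (2025). Treatment effect estimation with observational network data using machine learning. *J. Causal Inference* 13.

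Erdős, P. and Rényi, A. (1960). On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

Gradina, I. (2026). Fold design for cross-fitting on networks and panels. arXiv:2612.01764.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* 23.

Li, J. (2026). The impossible trinity of time-series validation. arXiv:2609.29530.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25.

Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* 20.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14.

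Semenova, V., Goldman, M., Chernozhukov, V. and Taddy, M. (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. *Quant. Econ.* 14.
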